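# Reinforcement Learning in the Memory Needed to Store the Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

When a state space is too large for a table of values, a reinforcement learning (RL) agent may try to represent in detail only the states which matter. Barker and Ras showed that a fixed policy which concentrates on $\kappa$ of the $S$ states can be evaluated using about $\kappa\log S$ adaptively chosen cells. They did not establish whether so little memory is enough to *find* a good policy. In this article we: (a) give an algorithm for stochastic finite-horizon environments with $A$ actions whose near-optimal policies each concentrate on $\kappa$ states, which learns an $\varepsilon$-optimal policy in $(SA)^{O(\log\kappa)}\varepsilon^{-2}$ steps using $O(\kappa)$ words of memory and one saved simulator state; (b) prove that the exponent is optimal up to a constant factor, even for agents with $S^{0.99}$ bits; (c) remove the saved state, at quasi-polynomial cost, when all deterministic policies concentrate; and (d) determine the trade-off for deterministic environments explored along a single trajectory, where learning with $S^\alpha$ bits takes $S^{\Theta(1+(1/\alpha-1)\log\kappa)}$ steps. Concentration therefore lets an agent learn in about the space its final policy occupies, at an unavoidable quasi-polynomial cost in time.

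## 1. Introduction

Tabular RL algorithms find good policies in polynomial time, but they store numbers for every state. A good policy is often far smaller than such a table, because it keeps the agent within a small part of the state space. This observation motivates adaptive approximation architectures, which move a limited supply of parameters to the states where they are currently needed.

Barker and Ras (2017) made the observation precise for policy evaluation. Their algorithm, PASA, places each frequently visited state in its own cell and aggregates the rest. If a fixed policy concentrates on $\kappa$ states, then $\kappa\lceil\log_2S\rceil$ cells suffice for an accurate value estimate. Their stated objective, however, is to maximise reward, and for this they offer informal arguments and experiments.

The step from evaluation to control is a large one. An agent which does not yet know a good policy does not know which $\kappa$ states matter. It must search the whole state space without being able to remember where it has already looked.

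Our purpose is to determine whether such a search is possible and how long it must take. We place no restriction on the architecture or the update rule, and count only bits of memory and steps of interaction.

### 1.1 Article overview

Section 2 introduces an algorithm which we call Pivot. Sections 3.1 to 3.3 prove our main positive result, Theorem 6. If near-optimal policies concentrate on $\kappa$ states, Pivot learns an $\varepsilon$-optimal policy using
$$O(\kappa\log(SA/\varepsilon))\ \text{bits}\qquad\text{and}\qquad (SA)^{O(\log\kappa)}\varepsilon^{-2}\ \text{steps}.$$
The transitions may be strongly stochastic, and poor policies may spread over the entire state space. The algorithm must be able to save one visited state and return to it. Section 3.4 removes this requirement when all deterministic policies concentrate.

Section 3.5 treats deterministic environments explored along one unbroken trajectory, which is the setting of most of the experiments of Barker and Ras. Section 3.6 gives unconditional lower bounds which match Theorem 6 and the single-trajectory bound, up to constant factors in the exponent. In particular, no agent with $S^{0.99}$ bits learns in polynomial time, even when the optimal policy visits only polylogarithmically many states. Section 3.7 gives examples.

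### 1.2 Related works

Performance guarantees for adaptive partitions, such as those of Nouri and Littman (2008) and Bernstein and Shimkin (2010), rely on smoothness, and their partitions may eventually cover the whole reachable space finely. Work on space-efficient tabular learning generally aims for about $SA$ stored numbers (Jin et al., 2018; Chen et al., 2026). Far below that amount there are two elementary options. Sparse sampling (Kearns et al., 2002) needs time exponential in the horizon, and enumerating all policies defined on $\kappa$ states needs time $(SA)^{\Theta(\kappa)}$. We know of no earlier quasi-polynomial guarantee for stochastic environments with memory proportional to $\kappa$.

The closest earlier work concerns directed reachability. Savitch (1970) finds a path in little space by guessing its midpoint, and Barnes et al. (1998) obtain a time–space trade-off by guessing a block of vertices instead. We use both procedures as subroutines. Ruzzo (1980) extends the idea from paths to trees. A policy in a stochastic environment is an acyclic graph whose unfolding into a tree can be exponentially large, so Theorem 6 needs a further argument.

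Edmonds et al. (1999) prove that a node-named jumping automaton with space $M\le n^{1-\Omega(1)}$ needs time $2^{\Omega(\log^2(n/M))}$ to decide reachability among $n$ vertices. An agent with saved states is essentially such an automaton, so a superpolynomial lower bound for long horizons is implicit in their work. Our Theorem 9(a) refines their result by identifying the dependence on $\kappa$. The larger bound without resets, Theorem 9(b), and the algorithm which matches it appear to be new. Like theirs, our proof descends from the method of Borodin and Cook (1982), which bounds the progress made in a short interval from every memory state. The memory–sample lower bound of Raz (2016) is exponential in the length of an observation, and so is only polynomial in the number of possible observations.

We borrow three further devices. Randomly shifted rounding makes repeated estimates agree, as in Saks and Zhou (1999). Hierarchies of landmarks were used for undirected graphs by Barnes and Ruzzo (1996). Resuming a suspended search on each return to a vertex is in the spirit of the rotor walk (Priezzhev et al., 1996). The ability to revisit saved states is known in RL as local access (Yin et al., 2022).

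### 1.3 Formal framework

Logarithms are to base two. An environment has $S$ states, $A\ge2$ actions, a transition function $P$, and random rewards in $[0,1]$ with means $r(s,a)$. Both $P$ and $r$ are unknown.

In a *finite-horizon* environment the states are divided into $H\ge2$ known layers and numbered in order of layer. The first layer consists of the start state $s_1$. Transitions lead from each layer to the next. After the last layer a new episode begins, and we put $P=0$ there. We write $V^*$ and $Q^*$ for the optimal value functions. A policy is *$\varepsilon$-optimal* if its value at $s_1$ is at least $V^*(s_1)-\varepsilon$.

An *$M$-bit agent* observes the current state and the latest reward, and carries $M$ bits from one step to the next. An agent with *checkpoints* may also save the current state, and later spend a step returning the environment to a saved state. Each checkpoint is charged $\lceil\log S\rceil$ of the $M$ bits. Our upper bounds count all working memory. Our lower bounds allow unlimited computation, a free clock and free random bits.

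**Definition 1.** Let $0<\varepsilon\le1$, $H\le\kappa\le S$ and $\delta=\varepsilon/(12\kappa H^2)$.

- A deterministic policy $\pi$ is *confined* if there is a set $\mathcal I\ni s_1$ of at most $\kappa$ states such that $\sum_{s'\notin\mathcal I}P(s'|s,\pi(s))\le\delta$ for all $s\in\mathcal I$.
- It is *admissible* if $Q^*(s,\pi(s))\ge V^*(s)-\varepsilon$ for every state $s$.
- The environment is *$(\kappa,\varepsilon)$-concentrated* if every admissible policy is confined.

In the terminology of Barker and Ras, $\mathcal I$ is $\delta$-constrained. The set is unknown to the agent and may differ from one policy to another.

For the single-trajectory setting, let $\mathcal D(S,\kappa)$ be the class of non-episodic environments with $S$ states, two actions and deterministic transitions, in which every state can be reached from every other within $\kappa$ steps, and some cycle of maximum mean reward has length at most $\kappa$. That maximum, $g^*$, is the optimal long-run reward per step.

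We write $M=S^\alpha$. Theorems 8 and 9 assume that $S$ is sufficiently large and that
$$\kappa\ge(\log S)^5,\qquad \kappa^6\le M\le S/\kappa^6.\tag{1}$$

### 1.4 A motivating discussion

In a deterministic environment a policy is a path. Guessing its midpoint costs a factor of $S$ and halves the problem, so $\log\kappa$ nested guesses suffice. In a stochastic environment the middle layer of a policy may contain a polynomial fraction of its $\kappa$ states, and guessing them all is little better than enumeration. Three observations avoid this.

1. Consider the last state of the policy from which at least half of its states are reachable. Each successor of this *pivot* poses a problem of half the size. Once these problems are solved and their solutions stored, the remainder also has half the size.
2. The stored solutions must belong to the same policy as the remainder, and it is not enough for them to be nearly optimal. We therefore make every subproblem aim at one canonical policy.
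3. Sampling noise would change that policy from one visit to the next. Random rounding prevents this, so the agent can measure the same model repeatedly and never needs to store it.

## 2. The Pivot algorithm

### 2.1 A rounded model

Let $\eta$ be the largest power of $1/2$ not exceeding $\varepsilon/(6\kappa H^2)$, so that $\eta>\delta$. Put $N=1000S^2A$. Draw $\xi$ uniformly from $\{(i-\tfrac12)/N:1\le i\le N\}$ and keep it throughout. Round each number $z=P(s'|s,a)$ or $z=r(s,a)$ to
$$\tilde z=\eta\max\{0,\lfloor z/\eta-\xi\rfloor\}.$$
Then $z-2\eta\le\tilde z\le z$, and $\tilde z>0$ implies $z\ge\eta$.

Call $s'$ a *successor* of $(s,a)$ if $\tilde P(s'|s,a)>0$. A *route* is a sequence of states and actions, starting at $s_1$, in which each state is a successor of the preceding pair. At states to which there is no route we redefine $\tilde P$ and $\tilde r$ to be zero. A *query* asks for one entry of $\tilde P$ or $\tilde r$.

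**Lemma 2.** *With probability at least $0.99$, an agent with one checkpoint can exactly answer $n\ge2$ adaptively chosen queries. It needs $O(H\log(SA/\varepsilon)+\log\log n)$ bits and $(SA)^{O(\log H)}\varepsilon^{-2}n\log n$ steps.*

*Proof.* There are at most $2S^2A$ numbers $z$. For each, at most one value of $\xi$ puts $z/\eta-\xi$ at distance less than $1/(2N)$ from an integer. So with probability at least $0.998$, every estimate with error less than $\eta/(2N)$ rounds to the correct value.

Suppose a route to $s$ is stored. The agent follows it by saving each state and retrying the action until the required successor appears. Each attempt succeeds with probability at least $\eta$. It then saves $s$ and samples the required transition or reward, replacing a reward by a coin flip with that mean so that only counters are needed. By Hoeffding's inequality, $O(HN^2\eta^{-2}\log(H/\beta))$ steps give the correct answer with probability at least $1-\beta$.

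Routes are found by Savitch's recursion. Suppose the stored route ends at $u$ and we wish to extend it to $x$. If $x$ is in the next layer, query $\tilde P(x|u,a)$ for every $a$. Otherwise try each $y$ in the layer halfway between, extending first to $y$ and then to $x$, and cutting the route back to $u$ after a failure. This finds a route whenever one exists. It stores one route and $O(\log H)$ counters, and makes at most $A(2S)^{\lceil\log H\rceil}$ queries, each at the end of the stored route.

Take $1/\beta$ to be $200$ times the total number of queries, including these auxiliary ones. $\blacksquare$

### 2.2 Some additional terminology

Let $\lfloor\cdot\rfloor_\eta$ denote rounding down to a multiple of $\eta$. Define, backwards through the layers,
$$\tilde Q(s,a)=\Big\lfloor\tilde r(s,a)+\sum_{s'}\tilde P(s'|s,a)\tilde V(s')\Big\rfloor_\eta,\qquad \tilde V(s)=\max_a\tilde Q(s,a).$$
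The *canonical policy* $\tilde\pi$ takes the lowest-numbered maximising action. Let $\Lambda(u)$ consist of $u$ and all states reached from it through successors under $\tilde\pi$.

A *table* is a set of entries $(s,a,v(s))$, at most one for each state, such that every successor of $(s,a)$ also has an entry and
$$v(s)=\Big\lfloor\tilde r(s,a)+\sum_{s'}\tilde P(s'|s,a)v(s')\Big\rfloor_\eta.\tag{2}$$
We identify a table with its set of states when convenient. It can be viewed as a state aggregation with a singleton cell for each entry and one cell for all other states. Backward induction shows that every entry satisfies
$$v(s)\le\tilde Q(s,a)\le Q^*(s,a),\tag{3}$$
and that any policy which agrees with the table has true value at least $v(s)$ at $s$.

A table is *correct* if every entry has the form $(s,\tilde\pi(s),\tilde V(s))$. A *$u$-extension* of a table $B$ is a table which contains $B$ and an entry for $u$, and whose entries outside $B$ are all reachable from $u$ through successors under its own actions.

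Take two different $u$-extensions of $B$, and let $s$ be the lowest-numbered state at which they differ. Both have an entry for $s$. Indeed, either $s=u$, or in one of the tables $s$ is a successor of a lower-numbered entry, which the other table shares. The table with the larger value at $s$ *beats* the other. If the values are equal, the table with the lower-numbered action at $s$ does.

### 2.3 Details of the algorithm

The procedure $\mathrm{Pivot}(u,B,k)$ returns a $u$-extension of $B$ with fewer than $2^k$ new entries, or fails.

> 1. If $u\in B$, return $B$. Otherwise, if $k=0$, fail.
> 2. For each state $x\notin B$ and each action $a$:
>    - (i) Set $C\leftarrow B$.
>    - (ii) For each successor $y$ of $(x,a)$, set $C\leftarrow\mathrm{Pivot}(y,C,k-1)$.
>    - (iii) Add to $C$ an entry for $x$, with action $a$ and value given by (2).
>    - (iv) Set $C\leftarrow\mathrm{Pivot}(u,C,k-1)$.
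>    - (v) Delete the entries of $C\setminus B$ which are not reachable from $u$.
>    - (vi) If no table has been kept yet, or $C$ beats the one kept, keep $C$ in its place.
>
>    Abandon the pair $(x,a)$ if a call fails or $|C\setminus B|$ reaches $2^k$.
> 3. Return the table kept, or fail if there is none.

Step (ii) adds only states in later layers than $x$, so $x$ has no entry before step (iii). The full algorithm is $\mathrm{Pivot}(s_1,\emptyset,\lceil\log(\kappa+1)\rceil)$, with queries answered by Lemma 2. The resulting policy follows the table and acts arbitrarily elsewhere.

## 3. Theoretical analysis

### 3.1 Complexity of Pivot

**Proposition 3.** *The full algorithm makes $(SA)^{O(\log\kappa)}$ queries and stores $O(\kappa)$ entries.*

*Proof.* A call makes at most $SA(S+1)$ recursive calls and polynomially many queries of its own. The depth is $O(\log\kappa)$. A call with parameter $k$ stores only the new entries of two tables, since $B$ is held by its callers. Step (v) needs one marking bit per entry. Each open call therefore holds $O(2^k)$ entries, and these sum to $O(\kappa)$. $\blacksquare$

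### 3.2 Correctness properties of Pivot

**Proposition 4.** *If $B$ is correct and $|\Lambda(u)\setminus B|<2^k$, then $\mathrm{Pivot}(u,B,k)$ returns the correct table on $B\cup\Lambda(u)$.*

*Proof.* We use induction on $k$. If $u\in B$ then $\Lambda(u)\subseteq B$ and the claim holds. This covers $k=0$.

Otherwise let $x$ be the highest-numbered state of $\Lambda(u)$ with $|\Lambda(x)\setminus B|\ge2^{k-1}$, or $x=u$ if there is none. In either case $x\notin B$. Consider the pair $(x,\tilde\pi(x))$.

Each successor $y$ of this pair has $|\Lambda(y)\setminus B|<2^{k-1}$. By induction all calls in step (ii) return correct tables, so step (iii) produces the correct table on $B\cup\Lambda(x)$. Fewer than $2^{k-1}$ states of $\Lambda(u)$ lie outside it. By induction again, step (iv) produces the correct table on $B\cup\Lambda(u)$. The pair is not abandoned, and step (v) deletes nothing.

It remains to check that this table beats every other $u$-extension of $B$. Let $(s,a,v)$ be the other table's entry at the first state where they differ. By (3), $v\le\tilde Q(s,a)\le\tilde V(s)$. If $v=\tilde V(s)$, then $a$ is a maximising action other than $\tilde\pi(s)$, so $a>\tilde\pi(s)$. The correct table is therefore kept when it appears and is never replaced. $\blacksquare$

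Propositions 3 and 4 use only that the model is layered with non-negative entries. They hold for any rounding grid.

### 3.3 Learning a near-optimal policy

Definition 1 concerns the true environment, whereas $\tilde\pi$ is defined by the rounded model, which may be very inaccurate away from the confining sets. The next result connects the two.

**Proposition 5.** *In a $(\kappa,\varepsilon)$-concentrated environment, $|\Lambda(s_1)|\le\kappa$ and $\tilde V(s_1)\ge V^*(s_1)-\varepsilon$, for every value of $\xi$.*

*Proof.* Let $\pi^*$ be a deterministic policy which is optimal at every state. Let $\pi_h$ agree with $\tilde\pi$ on the states of $\Lambda(s_1)$ in layers $1,\dots,h$, and with $\pi^*$ elsewhere. We show by induction that each $\pi_h$ is admissible. This is clear for $\pi_0=\pi^*$.

Suppose $\pi_{h-1}$ is admissible, and let $\mathcal I$ confine it. Since $\eta>\delta$, successors under $\pi_{h-1}$ of states in $\mathcal I$ lie in $\mathcal I$. Hence $\mathcal I$ contains the states of $\Lambda(s_1)$ in layers $1,\dots,h$.

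From layer $h$ onwards, $\pi_{h-1}=\pi^*$. Take a state $s\in\mathcal I$ in one of these layers to which there is a route, and consider the action $\pi^*(s)$. Its successors are again states of $\mathcal I$ with routes. Rounding removes at most $2\eta$ of reward, $2\kappa\eta+\delta$ of transition probability, and a further $\eta$ of value. The loss in one layer is thus at most
$$3\eta+H(2\kappa\eta+\delta)\le6\kappa H\eta\le\varepsilon/H.$$
Backward induction gives $\tilde V(s)\ge V^*(s)-\varepsilon$ for all such $s$. For $s\in\Lambda(s_1)$ in layer $h$, it follows from (3) that
$$Q^*(s,\tilde\pi(s))\ge\tilde V(s)\ge V^*(s)-\varepsilon.$$
So $\pi_h$ is admissible.

The case $h=1$ gives the bound on $\tilde V(s_1)$. A set confining $\pi_H$ contains all of $\Lambda(s_1)$, which gives the bound on its size. $\blacksquare$

**Theorem 6.** *In every $(\kappa,\varepsilon)$-concentrated environment, with probability at least $0.99$, Pivot returns an $\varepsilon$-optimal policy described by at most $\kappa$ entries. It uses one checkpoint, $O(\kappa\log(SA/\varepsilon))$ bits and $(SA)^{O(\log\kappa)}\varepsilon^{-2}$ steps.*

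*Proof.* When all queries are answered correctly, Propositions 4 and 5 show that the output is the correct table on $\Lambda(s_1)$. Its true value is at least $\tilde V(s_1)\ge V^*(s_1)-\varepsilon$. Each entry takes $O(\log(SA/\varepsilon))$ bits, and $H\le\kappa$. Lemma 2 and Proposition 3 give the remaining claims. $\blacksquare$

The memory is a constant multiple of the space needed for a table of $\kappa$ entries. The computation time obeys the same bound as the number of steps, up to factors polylogarithmic in $1/\varepsilon$.

### 3.4 Extension to ordinary episodes

Barker and Ras observe that many environments confine every deterministic policy, good or bad. Under this stronger condition the agent can build its own means of returning to a state.

**Theorem 7.** *If every deterministic policy is confined, an agent without checkpoints can find a $2\varepsilon$-optimal policy with probability at least $0.99$. It uses $O(\kappa\log^2H\log(SA/\varepsilon))$ bits and $(SA/\varepsilon)^{O(\log\kappa\log H)}$ steps.*

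*Proof.* Let $u$ be a state with a route. In the rounded model every deterministic policy reaches at most $\kappa$ states from $u$, because we can prefix it with the route and apply the hypothesis. This remains true if we change the rewards or set some rows of $\tilde P$ to zero. Pivot therefore solves every such modified model from $u$.

Let $p(u,x)$ be the largest probability of reaching $x$ from $u$ in the rounded model. Put $J=\lceil\log H\rceil$ and $\theta=\varepsilon/(H(4S^2)^{J+1})$. For $0\le j\le J$, and $x$ at most $2^j$ layers after $u$, we define a partial policy together with a lower bound $g_j(u,x)$ on its probability of leading from $u$ to $x$. We put $g_j(u,u)=1$. For $j=0$ we take the best single action, so $g_0=p$.

For $j\ge1$, call a state $z$ at most $2^j$ layers after $u$ *accessible* if
$$g_{j-1}(u,y)\,g_{j-1}(y,z)\ge\theta$$
for some $y$ in the layer halfway between $u$ and $z$. The second factor is computed only when the first is at least $\theta$. Set the rows of all inaccessible states to zero, and replace the rewards by a unit terminal reward at $x$. Run Pivot from $u$, rounding values to multiples of $\theta/H$. Its table is the partial policy, and its value at $u$ is $g_j(u,x)$. Accessibility is recomputed at each query.

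Let $e_j$ be the largest value of $p-g_j$. An inaccessible state $z$ satisfies
$$p(u,z)\le\sum_yp(u,y)p(y,z)\le S(\theta+2e_{j-1}).$$
Any policy thus meets an inaccessible state with probability at most $S^2(\theta+2e_{j-1})$. Hence $e_j\le S^2(\theta+2e_{j-1})+\theta$, and so $e_j\le(4S^2)^j\theta$.

Finally, perform the same construction at level $J+1$ from $s_1$, with the rewards $\tilde r$ at accessible states and zero elsewhere. It loses at most $H(4S^2)^{J+1}\theta=\varepsilon$ relative to the rounded model. By Proposition 5 the result is $2\varepsilon$-optimal.

To sample at an accessible state, play the partial policies held by the open calls, which lead from $s_1$ to $u$, followed by the two which witness accessibility. An episode reaches the state with probability at least $\theta^{J+1}$. Queries can therefore be answered as in Lemma 2 at a cost of $(SA/\varepsilon)^{O(\log^2H)}$ steps each.

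Each level makes $(SA)^{O(\log\kappa)}$ calls to the level below, and stores $O(\kappa)$ entries of $O(\log H\log(SA/\varepsilon))$ bits. There are $J+2$ levels. $\blacksquare$

### 3.5 Extension to a single trajectory

Without resets, one exploratory action may lead to a state from which the agent does not know the way back. It cannot store a way back from every state.

**Theorem 8.** *Assume (1). There is an $M$-bit agent which, in every environment of $\mathcal D(S,\kappa)$ and with probability at least $1-1/\kappa$, settles into a closed walk of mean reward at least $g^*-1/\kappa$ within*
$$S^{O(1+(1/\alpha-1)\log\kappa)}$$
*steps.*

*Proof.* Put $\Gamma=S/M$, $m=\lfloor\min(M,\Gamma)^{1/3}\rfloor$ and $b=\lfloor M/(m\kappa^2)\rfloor$. By (1), $m,b\ge\kappa^2$. Divide the states into at most $\Gamma^2$ consecutive blocks of size at most $b$.

*Searching from a fixed state.* Suppose first that the agent can return at will to a state $u$. A *probe* executes a word of at most $2\kappa$ actions from $u$. A *list* assigns to some states of one block a word leading there from $u$, and a score.

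For a list $L$ and a block $W$, we define a list $\mathrm{Adv}(L,t,W)$ on $W$ as follows.

- If $t=1$, probe each word of $L$ extended by each action, and add an estimate of the last mean reward to its score.
- If $t>1$, compute $\mathrm{Adv}(\mathrm{Adv}(L,\lceil t/2\rceil,W'),\lfloor t/2\rfloor,W)$ for each block $W'$ in turn.

In both cases retain the best-scoring word for each state of $W$.

By induction on $t$, the result lists every state of $W$ reachable from $L$ in exactly $t$ steps. Call the *true score* of a continuation its initial score plus its $t$ mean rewards. If all estimates are within $\zeta$, the same induction shows that each retained score is within $t\zeta$ of its true score, and at most $t\zeta$ below the true score of any continuation to the same state.

We use two programs. *Sweep* calls $\mathrm{Adv}$ from $u$ for every $t\le\kappa$ and every block, with all estimates set to zero. It is deterministic and visits every state.

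*Survey* takes each state $v$ in turn, finds a word leading to $v$ as Sweep does, and gives it score zero. It then calls $\mathrm{Adv}$ to find the best closed walk through $v$ of each length up to $\kappa$. It outputs the walk with the best score per step, whose mean reward is at least $g^*-2\zeta$. Each estimate averages $S$ probes, so we may take $\zeta=1/(2\kappa)$, with failure probability at most $2\exp(-S/(2\kappa^2))$ per estimate.

Each program uses $O(b\kappa\log\kappa)$ bits and at most $q=S^{O(1)}\Gamma^{O(\log\kappa)}$ probes.

*Landmarks.* Fix a prime $p\in[S,2S]$ and put $d=\lceil2\log S\rceil$. A *$\mu$-thinning* draws $d$ independent random affine maps modulo $p$, and retains a state if some map sends it below $2p/\mu$. Each state is retained with probability at most $3d/\mu$. By pairwise independence and Chebyshev's inequality, one map misses a given set of $\mu$ states with probability at most $1/2$. The thinning therefore misses it with probability at most $S^{-2}$.

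Let $Z_1$ be a $b$-thinning of the state space and $Z_{j+1}$ an independent $m$-thinning of $Z_j$. For $J=1+\lceil6\log\Gamma/\log m\rceil=O(1/\alpha)$ we have
$$\mathrm E|Z_J|\le\Gamma^3m^{-(J-1)/2}\le1.$$
So $|Z_J|<m$ with probability at least $1-1/m$.

*Reaching a landmark.* We construct procedures $\mathrm{Home}_j$, deterministic given $Z_1,\dots,Z_j$, which lead from any state into $Z_j$.

In $\mathrm{Home}_1$ the agent records the transitions it sees, and repeatedly walks along known transitions to an untried action. Until all states have been seen, such an action can be reached because the environment is strongly connected. Within $O(b^2)$ steps the walk sees $b$ states, which do not depend on $Z_1$. It stops on meeting $Z_1$. With probability at least $1-1/S$ this succeeds from every starting state.

Given $\mathrm{Home}_j$, a *$j$-circuit* repeats the following round. Run $\mathrm{Home}_j$, arriving at some $u\in Z_j$. Execute the next probe of a copy of Sweep reserved for $u$, creating the copy if necessary, and then suspend it. The circuit ends as soon as it has seen $m$ members of $Z_j$ or some copy has finished. It holds fewer than $m$ copies, so it ends within $mq$ rounds.

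A finished copy has visited every state. Hence, if $|Z_j|\ge m$, the circuit sees $m$ members of $Z_j$, and these do not depend on $Z_{j+1}$. Let $\mathrm{Home}_{j+1}$ be the $j$-circuit stopped on meeting $Z_{j+1}$. Again, with probability at least $1-1/S$, it succeeds from every starting state.

*The agent.* Run a $j$-circuit for $j=1,2,\dots$ until one ends having seen fewer than $m$ members of $Z_j$. Then $|Z_j|<m$. Now run a $j$-circuit with Survey in place of Sweep. Some copy must finish, and it outputs a closed walk through a state $v$. Run one more $j$-circuit with Sweep until $v$ is met, and repeat the closed walk for ever.

The total failure probability is at most $J/S+1/m+1/S\le1/\kappa$. At most $J$ circuits are open at once, so the memory is $O(Jmb\kappa\log\kappa+\log^3S)=o(M)$. The running times of the procedures satisfy $t_1=O(b^2)$ and $t_{j+1}\le mq(t_j+2\kappa)$. The total is $S^{O(J)}\Gamma^{O(J\log\kappa)}$, which is the stated bound. $\blacksquare$

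### 3.6 Limits which apply to every algorithm

**Theorem 9.** *There is an absolute constant $c>0$ such that the following hold under (1).*

*(a) For every $M$-bit agent with checkpoints there is a deterministic finite-horizon environment with $S$ states, two actions, $H=\kappa$ and $V^*(s_1)\ge H/2$ in which, with probability at least $0.99$, the agent receives no reward during its first*
$$S^{c(1+(1-\alpha)\log\kappa)}$$
*steps.*

*(b) For every $M$-bit agent on a single trajectory there is an environment in $\mathcal D(S,\kappa)$ with $g^*=1$ in which, with probability at least $0.99$, the agent receives no reward during its first*
$$S^{c(1+(1/\alpha-1)\log\kappa)}$$
*steps.*

The proof is in the Appendix.

**Corollary 10.** *Fix $\varepsilon$ and $A=2$. For a sufficiently large constant $C$, suppose that $\kappa\ge(\log S)^5$ and $C\kappa\log S\le M\le S^{0.99}$. Then the worst-case number of steps needed by the best $M$-bit agent with checkpoints to learn an $\varepsilon$-optimal policy in a $(\kappa,\varepsilon)$-concentrated environment is $S^{\Theta(\log\kappa)}$.*

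*Proof.* The upper bound is Theorem 6. For the lower bound, give the agent $\lfloor S^{0.99}\rfloor$ bits and apply Theorem 9(a) with horizon $\min(\kappa,\lfloor S^{1/600}\rfloor)$. The environment is deterministic, and hence concentrated. An agent holding an $\varepsilon$-optimal policy could play it for one episode and receive a reward with probability at least $1/3$. $\blacksquare$

With checkpoints, then, raising the memory from the size of the policy to $S^{0.99}$ changes the exponent by only a constant factor. Without resets, memory matters throughout the range. Theorems 8 and 9(b) give time $S^{\Theta(\log S)}$ when $M=\kappa^6$, and time $S^{\Theta(\log\kappa)}$ when $M=\sqrt S$. Within (1), they show that polynomial time is possible exactly when $1-\alpha=O(1/\log\kappa)$.

### 3.7 Application to some specific examples

**Example 1.** Suppose $P=(1-\delta)P_1+\delta P_2$, with $P_1$ deterministic and $\delta\le\varepsilon/(12H^3)$. This includes finite-horizon versions of the deterministic Gridworld and GARNET problems of Barker and Ras. Every deterministic policy is confined to its path under $P_1$, so we may take $\kappa=H$. Every route follows $P_1$, so replaying its actions succeeds with probability at least $1/2$. Theorem 6 therefore holds without checkpoints, and its exponent is again optimal.

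**Example 2.** Suppose one optimal policy is confined to a set $\mathcal I$, and at each state of $\mathcal I$ every other action is worse by more than $\varepsilon$. All admissible policies then agree on $\mathcal I$, so Theorem 6 applies. An instance is a regulator which, under bounded random disturbances, holds a system within $w$ states per layer. Here $\kappa=wH$, although the policy may generate exponentially many trajectories.

**Example 3.** Theorem 8 has no analogue for general stochastic transitions. Take $L$ layers of $W$ states, with $W$ large and even and $L,M\le W/8$. At each state one of the two actions, chosen at random, leads to a uniform state of the next layer, or from the last layer to a rewarding goal. The other action returns to a start state, which leads to a uniform state of the first layer. The goal has a loop, and a binary tree leading to all other states. An optimal policy has a single recurrent state, and any state can be reached from any other in $O(L+\log W)$ steps.

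Fix the agent's random bits, the time and its memory at the start state. Let $p$ be the probability that its next attempt succeeds. In $k=W/2$ independent attempts, each move meets a previously unseen state with probability at least $1/2$, and is then wrong with probability $1/2$. So $\mathrm E\,p^k\le(3/4)^{kL}$. By Markov's inequality, except with probability $2^{-W/4}$, we have $p\le2(3/4)^L$ for all memory states and all times up to $2^L$. Reaching the goal therefore takes $\Omega((4/3)^L)$ steps.

### 3.8 Summary of theoretical results

The table assumes constant accuracy and two actions, and omits the conditions on the parameters.

| Result | Environment and access | Memory (bits) | Steps |
|---|---|---|---|
| Theorems 6 and 9(a) | Stochastic, admissible policies confined, checkpoints | $O(\kappa\log S)$ up to $S^{0.99}$ | $S^{\Theta(\log\kappa)}$ |
| Theorem 7 | Stochastic, all deterministic policies confined, ordinary episodes | $O(\kappa\log^2H\log S)$ | $S^{O(\log\kappa\log H)}$ |
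| Theorems 8 and 9(b) | Deterministic, single trajectory | $S^\alpha$ | $S^{\Theta(1+(1/\alpha-1)\log\kappa)}$ |

## 4. Conclusion

The concentration of good policies on few states is enough for control with very little memory. An agent need never hold much more than the policy it will finally use, and it avoids the exponential cost of enumerating such policies. Concentration is not enough for control in polynomial time. This applies to visit frequencies, value feedback and every other way of adapting an architecture. Any polynomial-time guarantee for such methods must rest on further structure in the environment.

Our algorithms establish what is possible and are not intended for practical use. Several questions remain. The exponents are determined only up to constant factors, and Theorem 7 leaves a gap of $\log H$. We do not know whether the checkpoint can be removed when only the admissible policies are confined. Nor do we know whether it suffices to bound the overall probability of leaving $\mathcal I$, in place of the probability from each of its states.

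## Appendix A. Proof of Theorem 9

### A.1 The environments

Put $\Gamma=S/M$, and let $R$ be the largest power of two not exceeding $\Gamma^{1/16}$. In this appendix we set
$$m=8M,\quad w=16m,\quad n=R^3m,\quad \rho=R/512,\quad K=\lfloor\tfrac12\log\kappa\rfloor.$$
Take $J=1$ for part (a), and $J=1+\lfloor\log\Gamma/(4\log w)\rfloor$ for part (b). We prove the lower bound
$$T=M\rho^{KJ}.$$
This suffices because $\log\rho=\Omega((1-\alpha)\log S)$ and, in part (b), $J=\Omega(1/\alpha)$. Note that $\log T\le(\log S)^3\le M$.

We describe a random graph whose *nodes* each have $R$ outgoing edges. A node is realised as a complete binary tree of $R-1$ states, entered at its root. Being at any of these states counts as visiting the node. The random choices made for different mazes below are independent.

**Mazes.** A maze of width $\nu$ has $\nu$ numbered entrance nodes and $\nu$ numbered exit nodes. The edges out of its exits are specified by whatever contains it.

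A *0-maze* has only its entrances and exits. One uniformly random edge of entrance $i$ leads to exit $i$. The other edges are *falls*, whose destinations are given below.

A *$k$-maze* of width $\nu$ consists of a $(k-1)$-maze $F$ of width $\nu$, a $(k-1)$-maze $G$ of width $2\nu$, and $\nu$ new exits. Its entrances are those of $F$. Choose a uniformly random injection $\ell:\{1,\dots,\nu\}\to\{1,\dots,2\nu\}$. Indices in its image are *live*, and the others are *dead*.

- One uniformly random edge from exit $i$ of $F$ leads to entrance $\ell(i)$ of $G$.
- Each other edge from that exit leads to an independent, uniformly random dead entrance of $G$.
- All edges from exit $\ell(i)$ of $G$ lead to the new exit $i$.
- All edges from dead exits of $G$ lead to the hub of the surrounding world.

By induction, a $k$-maze has at most $3^{k+1}\nu$ nodes, and a path within it has fewer than $3\cdot2^k$ nodes. Also by induction:

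> (P) From any node of a maze, at most one of its exits can be reached without leaving it. From entrance $i$, exit $i$ can be reached in this way.

**Worlds.** A *world* consists of a $K$-maze of width $n$ and a *hub*, which is the root of a balanced binary tree of nodes leading to the $n$ entrances. The exits of the maze are the exits of the world.

There is one world of level $J$, and its hub is the start. Each world of level $j>1$ has $w$ child worlds of level $j-1$. Each fall in it leads to the hub of an independent, uniformly random child. In a world of level 1, falls lead to its own hub. The exits of a child lead to the hub of its parent. The exits of the top world lead to its own hub.

Call this graph, with zero rewards, the *auxiliary environment*. To obtain the real environment, redirect one uniformly random exit of the top world to a *goal* state, which has a loop of reward 1.

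In part (a), both actions at the goal are loops. We attach a layer index $h\le\kappa$ to each state, keep only the start in the first layer, and pad with unreachable states. Before padding there are $O(\kappa\,3^KR^4m)=o(S)$ states. The goal is $o(\kappa)$ steps from the start, so $V^*(s_1)\ge H/2$.

In part (b), the worlds contain $O(w^{J-1}3^KR^4m)=o(S)$ states. The second action at the goal enters a balanced binary tree formed from all remaining states, whose free edges lead to all the states of the worlds. From anywhere, the goal can be reached in $O(J(2^K+\log S)\log R)=o(\kappa)$ steps, and from the goal every state can be reached in $O(\log S)$ steps. So the environment belongs to $\mathcal D(S,\kappa)$.

### A.2 Slow sets

Fix the agent's random bits and work in the auxiliary environment. A *configuration* consists of a time at most $T$, the memory including checkpoints, and the current state. There are at most $T2^MS\le2^{3M}$ configurations. A *run of length $\tau$* is a sequence of at most $\tau$ successive configurations, starting from any configuration at all.

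A set of nodes is *$(\tau,\mu)$-slow* if every run of length $\tau$ visits fewer than $\mu$ of them. A *family* consists of the mazes at one position of the recursive construction, taken over all worlds of one level.

We use a standard bound. If each of at most $N$ events has conditional probability at most $p$ given the past, then $x$ or more of them occur with probability at most
$$\binom Nxp^x\le(eNp/x)^x.\tag{4}$$

**Lemma 11.** *Fix $\tau$ and a family of $k$-mazes, with $k\ge1$. Except with probability $2^{-5M}$, the following holds. If the exits of their $F$ parts and the exits of their $G$ parts are both $(\tau,4m)$-slow, then their own exits are $(\rho\tau,m)$-slow.*

*Proof.* Fix all random choices except the injections $\ell$ and the edges from $F$ to $G$ in this family. The remaining outcomes are equally likely. Fix a configuration, and put $q=4\rho m=Rm/128$.

Follow the run of length $\rho\tau$ from this configuration, stopping it before it visits more than $q$ exits of $F$ parts or more than $q$ exits of $G$ parts. If the two slowness conditions hold, the run is never stopped. By a union bound over configurations, it suffices to show that the stopped run visits $m$ exits of the family with probability at most $2^{-m}$.

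We reveal the random choices as they are needed. When the run first visits exit $i$ of an $F$ part, we *open list $i$*, revealing the $R$ indices to which its edges lead. When it first visits exit $y$ of a $G$ part, we *test $y$*, revealing whether $y$ is live and, if so, $\ell^{-1}(y)$. These revelations determine the run. Indices in different mazes are regarded as distinct.

An item of an open list is a *candidate* if its index is untested and occurs only once in the open lists. Until it is tested, the live item of an open list is a candidate.

We claim that, given all revelations, an untested live item is uniformly distributed among the candidates of its list. Let $y$ and $y'$ be candidates in list $i$. Take an outcome with $\ell(i)=y$. Change $\ell(i)$ to $y'$, and replace $y'$ by $y$ in every unopened list. This preserves the revelations, and is a bijection from the consistent outcomes with $\ell(i)=y$ to those with $\ell(i)=y'$. The claim follows.

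We now count the exits of the family which the run visits. The initial current state and checkpoints number at most $M$. By (P), each accounts for at most one exit reached without passing from $F$ to $G$. Every other exit visited requires a successful test of a candidate in an open list. Such tests are of two kinds.

First, the list may have at least $R/2$ candidates at the time. The test then succeeds with conditional probability at most $2/R$. There are at most $q$ tests, and $2q/R=m/64$. By (4), $m/2$ or more tests of this kind succeed with probability at most $(e/32)^{m/2}$.

Second, the list may have fewer than $R/2$ candidates. Call an item a *repeat* if its index equals that of an item revealed earlier. Conditional on the injections and the positions of the live items, each new dead item is a repeat with probability at most $qR/n$. At most $qR$ items are revealed, and $(qR)^2/n=q/128$. By (4), there are $q$ or more repeats with probability at most $(e/128)^q$.

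If there are fewer than $q$ repeats, then fewer than $2q$ items share their index with another, and at most $q$ further items are tested. So at most $3q$ items ever cease to be candidates. At most $6q/R<m/16$ lists can then fall below $R/2$ candidates, and each yields at most one success.

Except with probability $(e/32)^{m/2}+(e/128)^q\le2^{-m}$, the number of exits visited is therefore less than $M+m/2+m/16<m$. $\blacksquare$

The next lemma is needed only for part (b), where there are no checkpoints or resets.

**Lemma 12.** *Fix $\tau$ and a family of 0-mazes at level $j>1$. Except with probability $2^{-5M}$, the following holds. If the exits of the worlds of level $j-1$ are $(\tau,m)$-slow, then the exits of the family are $(\tau,4m)$-slow.*

*Proof.* Fix all random choices outside the family, and fix a configuration. In the run from it, a *trial* is the first departure from an entrance of the family. A run which visits $4m$ exits makes at least $3m$ trials.

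Call a trial *fresh* if it falls into a child which no earlier trial entered. The edges of an entrance are independent of everything before its trial. So, while at most $m$ trials have been fresh, the next fails to be fresh with conditional probability at most $1/R+m/w\le1/8$. By (4), the probability that $3m$ trials occur with at most $m$ of them fresh is at most
$$\binom{3m}{2m}8^{-2m}\le2^{-3m}.$$

A run with $m+1$ fresh trials enters $m+1$ different worlds of level $j-1$. It must leave each of the first $m$ through an exit before it can make another trial. If the run has length $\tau$, this contradicts the slowness condition. A union bound over configurations completes the proof. $\blacksquare$

### A.3 Completing the proof

Every set of nodes is $(M,4m)$-slow, so this holds for the exits of each family of 0-mazes at level 1. Applying Lemma 11 for $k=1,\dots,K$ shows that the exits of the level 1 worlds are $(M\rho^K,m)$-slow. Lemma 12 passes this bound to the 0-mazes at level 2, and we continue upwards.

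There are at most $S$ families. So, except with probability $S2^{-5M}$, the $n$ exits of the top world are $(T,m)$-slow.

The real and auxiliary environments behave identically until the agent visits the redirected exit. That exit is uniform and independent of the auxiliary environment. The agent therefore receives a reward during its first $T$ steps with probability at most
$$S2^{-5M}+m/n\le0.01.$$
This holds for every choice of the agent's random bits. Averaging over them, and then fixing the environment, proves both parts of the theorem. $\blacksquare$
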